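# Optimal accuracy of feedback tuning to degenerate linear bifurcations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines, for a class of linear systems, how accurately feedback can hold a system at a bifurcation point whose location is unknown and slowly changing.

Moreau, Sontag and Arcak [1] posed the problem of driving a parameter $\mu$ to a critical value $\mu_0$ which the adaptation law does not know. They solved it for an integrator and for a harmonic oscillator, and they showed that the mistuning tends to zero with the size of an additive perturbation. They also anticipated that the problem would involve inherent trade-offs. In both of their systems the critical eigenvalues are simple. We ask what the best attainable accuracy is when they are not. Two examples show the difficulty.

The first example is the planar integrator

$$\dot x=(\mu-\mu_0)x+d(t),\qquad x\in\mathbb R^2,\quad \mu\in\mathbb R^{2\times2}. \tag{1}$$

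It models a neural memory for two analogue quantities, such as horizontal and vertical eye position. When it is perfectly tuned and the stimulus $d$ is absent, the state rests at a point. Nothing then reveals a change of $\mu_0$ in the direction perpendicular to that point.

The second example is the linear part of the Bogdanov–Takens bifurcation,

$$\ddot x=(\mu_1-\mu_{0,1})x+(\mu_2-\mu_{0,2})\dot x+d(t). \tag{2}$$

Its bounded, unforced, perfectly tuned motions are constant, so they say nothing about the damping. In both examples the system must detune itself in order to find out whether it is tuned.

We compute the price of this detuning, up to constant factors. We consider controllable linear systems of order at least two whose eigenvalues all lie on the imaginary axis at the critical point. The parameter is a full state feedback gain. The state is measured with noise and must stay bounded, and the adaptation law may choose the initial state.

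Suppose that the disturbances and the drift rate of $\mu_0$ are both at most $\varepsilon$. The best accuracy is of order $\varepsilon$ if all eigenvalues are simple, $\varepsilon^{1/2}$ for (1), and $\varepsilon^{2/3}$ for (2). It is of order $\varepsilon^{\ell/(2\ell-1)}$ if the largest Jordan block has size $\ell\ge2$. Theorem 1 covers every Jordan structure and separates the effects of disturbance and drift.

Two consequences seem unexpected. Long Jordan blocks make a system more vulnerable to disturbances but less vulnerable to drift. And adjoining a critical oscillator to (1), with adjustable couplings, improves the accuracy from $\varepsilon^{1/2}$ to $\varepsilon^{2/3}$, although there are then sixteen unknown parameters instead of four.

We close with related work. The laws of [1] are studied further in [2], and Efimov and Fradkov [3] treat tuning by output feedback for nonlinear time-varying systems. Mechanisms that make several modes critical at once are proposed in [4, 5]. To our knowledge, this literature contains no lower bound on the accuracy of an arbitrary adaptation law.

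The conflict between regulation and learning is Feldbaum's dual effect [6]; see [7] for closed-loop identifiability and [8] for limits on the identification of slowly varying systems. The closest quantitative results concern regret in stochastic linear quadratic control. They give the optimal square-root rate [9, 10], its dependence on chains of integrators [11], and the boundary between logarithmic and square-root regret [12]. We borrow the standard device of comparing two systems that produce the same data. Those papers measure a quadratic cost for a fixed plant, whereas we measure the distance of a parameter from a drifting critical value.

## 2 Self-tuning of a system of arbitrary order

We study the system

$$\dot x=Ax+B(\mu-\mu_0(t))x+d(t),\qquad y=x+v(t), \tag{3}$$

with $x\in\mathbb R^n$ and $\mu,\mu_0\in\mathbb R^{m\times n}$. The matrices $A$ and $B$ are known, and all eigenvalues of $A$ lie on the imaginary axis. This family contains (1) and (2). It also contains the integrator of [1], and the oscillator of [1] if its stiffness is regarded as a second parameter. Norms are Euclidean or induced.

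A perturbation $(\mu_0,d,v)$ is *admissible* if $|\mu_0|\le1$, $\mu_0$ is Lipschitz with constant $\nu$, and $d,v$ are measurable with $|d|,|v|\le\varepsilon$. An *adaptation law* consists of an initial state $x(0)\ne0$ and a causal map from signals $y$ to measurable, locally bounded signals $\mu$. It may depend on $\varepsilon$ and $\nu$, and it may have unlimited memory.

A law *has accuracy* $\eta$ if, for every admissible perturbation, the closed loop has a solution on $[0,\infty)$, and every such solution satisfies

$$\limsup_{t\to\infty}|x(t)|\le1,\qquad \limsup_{t\to\infty}|\mu(t)-\mu_0(t)|\le\eta .$$

The bound on $x$ prevents the law from drowning the disturbances in a huge signal. Let $E(\varepsilon,\nu)$ be the infimum of the accuracies of all laws.

Let $\ell$ be the size of the largest Jordan block of $A$. Define $\Phi$ by the following table.

| Case | Structure of $A$ | $\Phi(\varepsilon,\nu)$ |
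|---|---|---|
| (a) | all eigenvalues simple | $\varepsilon+\nu$ |
| (b) | $\ell=1$, some eigenvalues simple and some multiple | $\varepsilon+(\varepsilon\nu)^{1/3}+\nu^{2/3}$ |
| (c) | $\ell=1$, all eigenvalues multiple | $\varepsilon+\nu^{1/2}$ |
| (d) | $\ell\ge2$ | $\varepsilon^{\ell/(2\ell-1)}+\nu^{\ell/(\ell+1)}$ |

**Theorem 1.** *Let $n\ge2$. Assume that all eigenvalues of $A$ lie on the imaginary axis, that $B$ has full column rank, and that $(A,B)$ is controllable. There are $c,C,\varepsilon_0>0$, depending only on $(A,B)$, such that*

$$c\,\Phi(\varepsilon,\nu)\le E(\varepsilon,\nu)\le C\,\Phi(\varepsilon,\nu)\qquad\text{for }0\le\varepsilon\le\varepsilon_0,\quad 0<\nu\le\varepsilon_0 .$$

The two inequalities are Theorems 2 and 3 below. In the proofs, $c$ and $C$ denote positive constants depending only on $(A,B)$, which may change from line to line.

We write $A=S+N$ for the Jordan decomposition. Both parts are real polynomials in $A$, the matrices $e^{St}$ are bounded for $t\in\mathbb R$, and $N^\ell=0\ne N^{\ell-1}$. Here $N^0=I$.

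### Discussion of Theorem 1

1. For $\nu=\varepsilon$ the exponent is $1$ in case (a) and lies between $1/2$ and $2/3$ in every other case. The order of $E$ does not depend on $B$.

2. Multiple eigenvalues also rule out exact tuning in the sense of [1]. Let $d=v=0$ and consider a time-invariant law of any order. Suppose that for a constant $\mu_0$ the closed loop has a bounded solution with $\mu\equiv\mu_0$. Then $x$ is a bounded solution of $\dot x=Ax$, so it lies in the complex span of one eigenvector for each distinct eigenvalue. Outside case (a), some real row $\xi\ne0$ therefore annihilates $x(t)$ for all $t$. The same trajectory solves the closed loop with critical value $\mu_0+b\xi$, for any small column $b\ne0$, and it never becomes tuned.

## 3 A limitation on every adaptation law

Let us first ask what an adaptation law cannot see. If a row $\xi(t)$ nearly annihilates $x(t)$, then a change of $\mu_0$ along $\xi$ has little effect, and that effect can be cancelled by $d$. If $\xi$ varies slowly, such a change is an admissible drift. Accurate tuning forces $\dot x$ to be close to $Ax$, and we show that this produces such a row.

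**Theorem 2.** *Under the assumptions of Theorem 1, let $0\le\varepsilon\le1$ and $0<\nu\le1$. If an adaptation law has accuracy $\eta$, then $\eta\ge c\,\Phi(\varepsilon,\nu)$.*

The proof uses a polynomial approximation of $x$ on long intervals, as in the Landau–Kolmogorov inequalities. We need Markov's inequality: a real polynomial $\pi$ of degree at most $k$ satisfies $\max|\pi'|\le 2k^2T^{-1}\max|\pi|$ on an interval of length $T$. The same bound follows for vector polynomials.

*Proof.* Since $\Phi\le3$, we may assume that $\eta$ is positive and smaller than any given constant. Fix a closed-loop solution $(x,\mu)$ for the perturbation $\mu_0=0$, $d=v=0$. It satisfies $\dot x=Ax+B\mu x$, so $x$ never vanishes. For all late times,

$$|\mu|\le2\eta,\qquad |x|\le2,\qquad |\dot x|\le C|x| .$$

*Hiding a drift.* Suppose that there are arbitrarily late intervals of length $T$, each carrying a real Lipschitz row $\xi(t)$ with

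$$c\le|\xi|\le C,\qquad |\dot\xi|\le C/T,\qquad |\xi x|\le M. \tag{4}$$

We claim that

$$\eta\ge c\min\{1,\ \nu T,\ \varepsilon/M\}, \tag{5}$$

where the last term is omitted if $M=0$.

Choose infinitely many disjoint intervals of this kind. On each, multiply $\xi$ by the tent function of height one, and extend by zero. Call the result $\bar\xi$. Let $b\in\mathbb R^m$ be a unit column, and let $\delta$ be a small constant times the minimum in (5). Then

$$\mu_0=\delta b\bar\xi,\qquad d=B\mu_0x,\qquad v=0$$

is admissible, and $(x,\mu)$ is a closed-loop solution for this perturbation too. Hence $\limsup|\mu-\mu_0|\le\eta$. Since also $\limsup|\mu|\le\eta$, we get $c\delta\le2\eta$, which proves (5). As $\eta$ is small, the term $1$ in (5) can be discarded.

*Two ways to obtain $M=0$.* Suppose that $T$ is large and a constant unit row $\xi_0$ satisfies

$$|\xi_0x|+|\xi_0\dot x|\le C|x|/T \tag{6}$$

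on an interval of length $T$. Then $\xi=\xi_0-(\xi_0x)x^\top/|x|^2$ satisfies (4) with $M=0$, because $|\dot x|\le C|x|$.

Alternatively, let $z(t)$ be a nonvanishing Lipschitz vector in $\mathbb R^k$ or $\mathbb C^k$, with $k\ge2$. Start from a unit row annihilating $z$ and solve $\dot\varphi=-(\varphi\dot z)z^*/|z|^2$. Differentiation shows that

$$\varphi z=0,\qquad |\varphi|=1,\qquad |\dot\varphi|\le|\dot z|/|z|. \tag{7}$$

Taking $z=x$ and $T=1$ in (5) already gives $\eta\ge c\nu$.

*The effect of Jordan blocks.* Let $J=[t_1,t_1+T]$ be a late interval with $1\le T\le\eta^{-1/\ell}$, and put $R=\max_J|x|$. The vector $\tilde x=e^{-St}x$ has norm comparable to $|x|$ and satisfies $|\dot{\tilde x}-N\tilde x|\le C\eta R$ on $J$. With $\pi(s)=e^{Ns}\tilde x(t_1)$, variation of constants gives

$$|\tilde x(t_1+s)-\pi(s)|\le C\eta T^\ell R\qquad(0\le s\le T). \tag{8}$$

Thus $\pi$ is bounded by $CR$ on $[0,T]$. Its degree is at most $\ell-1$, so its top coefficient satisfies $|N^{\ell-1}\tilde x(t_1)|\le CRT^{1-\ell}$.

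The derivative of $N^{\ell-1}\tilde x$ is at most $C\eta R$, and $\eta T\le T^{1-\ell}$. Hence $|N^{\ell-1}x|\le CRT^{1-\ell}$ on all of $J$. Also $N^{\ell-1}\dot x=SN^{\ell-1}x+N^{\ell-1}B\mu x$. If $\xi_0$ is a normalized nonzero row of $N^{\ell-1}$, we obtain

$$|\xi_0x|+|\xi_0\dot x|\le CRT^{1-\ell}\qquad\text{on }J. \tag{9}$$

Taking $T=\eta^{-1/\ell}$ shows that $|\xi_0x|\le C\eta^{1-1/\ell}$ at all late times. Now apply (5) to the constant row $\xi_0$, on intervals of length $1/\nu$. This gives $\eta\ge c\,\varepsilon\eta^{1/\ell-1}$, that is,

$$\eta\ge c\,\varepsilon^{\ell/(2\ell-1)}.$$

This holds for every $\ell\ge1$, so case (a) is complete.

Next let $\ell\ge2$ and take $T=\kappa\eta^{-1/\ell}$, where $\kappa$ is a small constant. The error in (8) is at most $C\kappa^\ell R$, so $\max|\pi|\ge cR$. By Markov's inequality, $|\pi|\ge\frac12\max|\pi|$ on a subinterval of length $T/(4\ell^2)$. For small $\kappa$ it follows that $|x|\ge cR$ there.

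On this subinterval (9) implies (6), since $T^{1-\ell}\le T^{-1}$. By (5), $\eta\ge c\nu\eta^{-1/\ell}$, that is, $\eta\ge c\,\nu^{\ell/(\ell+1)}$. This completes case (d).

*Multiple eigenvalues without Jordan blocks.* Let $\ell=1$. By (8), $|x|\ge cR$ throughout $J$ whenever $1\le T\le\kappa/\eta$.

For a multiple eigenvalue $\lambda$, let the rows of $\Psi$ be a basis of its left eigenvectors, and put $z=e^{-\lambda t}\Psi x$. Then $|\dot z|\le C\eta|x|$. For a unit row $\varphi$, the real row $\xi=\operatorname{Re}(\varphi\Psi)$ satisfies

$$c\le|\xi|\le C,\qquad \xi x=\operatorname{Re}(e^{\lambda t}\varphi z). \tag{10}$$

Here $\Psi$ and $\varphi$ are taken real if $\lambda=0$. For $\lambda\ne0$, the lower bound holds because the rows of $\Psi$ and $\bar\Psi$ together are linearly independent.

In case (c), take $T=\kappa/\eta$ and choose the eigenvalue for which $|\Psi x(t_1)|$ is largest. For small $\kappa$ we have $|z|\ge cR$ on $J$. Choose $\varphi(t)$ as in (7). Then $\xi$ satisfies (4) with $M=0$, so $\eta\ge c\nu/\eta$. This completes case (c).

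In case (b), fix a multiple eigenvalue and choose a constant $\varphi$ with $\varphi z(t_1)=0$. For any $T>0$ we then have $|\varphi z|\le C\eta TR$ on $J$. Thus (4) holds with $M=C\eta T$. If $\varepsilon>0$, the choice $T=(\varepsilon/(\eta\nu))^{1/2}$ in (5) gives $\eta^3\ge c\,\varepsilon\nu$.

Finally take $T=\eta^{-1/2}$. Differentiating (10) gives

$$|\xi x|+|\xi\dot x|\le C\eta TR\le C|x|/T\qquad\text{on }J.$$

This is (6) after normalization. Hence $\eta\ge c\nu\eta^{-1/2}$, that is, $\eta\ge c\,\nu^{2/3}$. $\square$

### Discussion of Theorem 2

1. The proof uses neither measurement noise nor causality. The bounds remain true for a law that knows $\mu_0(0)$ and measures the state exactly.

2. The neural activity in [1] is positive, and positivity has a cost. Suppose that in (2) we also require $x>0$ at late times. Along the unperturbed solution, $w=\dot x/x$ satisfies $\dot w=\mu_1+\mu_2w-w^2$. For small $\eta$ we have $\dot w\le-w^2/2$ whenever $|w|\ge3\sqrt\eta$. Since $w$ cannot escape to $-\infty$ in finite time, eventually $|w|\le3\sqrt\eta$ and $|\dot w|\le C\eta$. Applying (5) with $\xi=(-w,1)$, $T=1/\eta$ and $M=0$ gives $\eta\ge c\,\nu^{1/2}$. A law that attains the exponent $2/3$ for drift must therefore bring $x$ to zero again and again.

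## 4 An adaptation law of optimal accuracy

We now look for a law that meets these limits. It makes the state follow a prescribed motion, and it estimates $\mu_0$ during the windows $W_j=[jT,jT+1]$, $j=0,1,2,\dots$, where $T\ge3$. Let $\mathbb R[A]$ denote the space of real polynomials in $A$. Fix a basis $p_0,\dots,p_{n-1}$ of $\mathbb R^n$ and put $p_{j+n}=p_j$.

A *probing motion* is a smooth solution of $\dot r=Ar+Bu_r$, together with numbers $\sigma,a_j>0$ and matrices $F_j\in\mathbb R[A]$, such that $\rho=|r|$ satisfies

$$\sigma\le\rho\le\tfrac12,\qquad |u_r|\le\rho,\qquad u_r=0\ \text{on }W_j,\qquad F_j\,r(jT)=a_jp_j . \tag{11}$$

In our constructions, the basis and a bound on $|F_j|$ will depend only on $(A,B)$.

The linear map $g\mapsto\int_0^1g(s)e^{As}ds$ sends $C_c^\infty(0,1)$ onto $\mathbb R[A]$. Indeed, a linear functional that vanishes on its range vanishes on $e^{As}$ for $0<s<1$, and hence on every power of $A$. Using a fixed right inverse, we choose functions $g_j$ with

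$$\int_0^1g_j(s)e^{As}ds=F_j,\qquad \|g_j\|_{C^1}\le C .$$

They serve as modulating functions in the sense of Shinbrot [13].

Put $\alpha=|A|+|B|$, so that $|\dot\rho/\rho|\le\alpha$. By controllability, the Riccati equation

$$(A+\alpha I)^\top P+P(A+\alpha I)-PBB^\top P+3I=0$$

has a positive definite solution [14, Chapter 8]. The adaptation law is

$$\mu=\hat\mu+\big[u_r-kB^\top P(y-r)\big]\,r^\top/\rho^2,\qquad x(0)=r(0),\quad\hat\mu(0)=0. \tag{12}$$

The estimate $\hat\mu$ is piecewise constant. With $B^+$ a left inverse of $B$, each window supplies the columns

$$X_j=\frac1{a_j}\int_0^1g_j\,y\,ds,\qquad Y_j=\frac1{a_j}B^+\!\int_0^1\big[g_j(A+B\mu)y+\dot g_j\,y\big]ds,$$

where $y$ and $\mu$ are evaluated at $jT+s$. The windows are grouped into consecutive *cycles* of $n$. At the end of each cycle we form the matrices $X$ and $Y$ from its columns and reset

$$\hat\mu:=YX^{-1}, \tag{13}$$

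provided that this matrix exists and has norm at most $2$. Otherwise $\hat\mu$ is left unchanged.

**Theorem 3.** *Under the assumptions of Theorem 1 there are $k,C,\varepsilon_0>0$ with the following property. For $0\le\varepsilon\le\varepsilon_0$ and $0<\nu\le\varepsilon_0$, there is a probing motion for which the law (12)–(13) has accuracy $C\,\Phi(\varepsilon,\nu)$.*

A quadratic Lyapunov function controls the tracking error relative to $\rho$, and an integration by parts controls the estimation error. The probing motions are assembled from free motions of $\dot r=Ar$, using Lemma 1 of the Appendix.

*Proof. Tracking.* Introduce $e=(x-r)/\rho$, $\beta=r^\top e/\rho$ and $\tilde\mu=\hat\mu-\mu_0$. Note that $|\beta|\le|e|$ and $|\tilde\mu|\le3$. Equations (3) and (12) give

$$\dot e=\Big(A-\frac{\dot\rho}{\rho}I\Big)e-k(1+\beta)BB^\top Pe+Bh+\frac d\rho,$$

$$h=\frac{\beta u_r+\tilde\mu x-k(1+\beta)B^\top Pv}{\rho}.$$

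While $|e|\le\frac12$, we have $2(1+\beta)\ge1$ and $|h|\le|e|+\frac32|\tilde\mu|+Ck\varepsilon/\sigma$. For $V=e^\top Pe$ and $k\ge4$, it follows that

$$\begin{aligned}\dot V&\le-3|e|^2-(k-1)|B^\top Pe|^2+2|B^\top Pe|\,|h|+2|P|\,|e|\,\varepsilon/\sigma\\&\le-|e|^2+\frac{7|\tilde\mu|^2}{k-1}+C_k\Big(\frac\varepsilon\sigma\Big)^2 ,\end{aligned}$$

where $C_k$ may depend on $k$.

Let $\theta\in(0,\frac12]$ be a constant to be chosen below. If $k$ is large and then $\varepsilon/\sigma$ is small, the set $\{V\le\lambda_{\min}(P)\theta^2\}$ is forward invariant. The solution then exists for all time, with $|e|\le\theta$, $|x|\le\frac34$ and $|\mu|\le C$. For $t\ge t'$ we also have

$$|e(t)|\le C\Big(\exp(-c(t-t'))+\sup_{[t',t]}|\tilde\mu|+\frac\varepsilon\sigma\Big). \tag{14}$$

Together with (12), this gives

$$\limsup|\mu-\mu_0|\le C\Big(\limsup|\tilde\mu|+\limsup\frac{|u_r|}\rho+\frac\varepsilon\sigma\Big). \tag{15}$$

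*Estimation.* Put $\rho_j=\rho(jT)$. On $W_j$ we have $r(jT+s)=e^{As}r(jT)$, so (11) gives

$$|X_j-p_j|\le \frac{C}{a_j}\Big(\rho_j\sup_{W_j}|e|+\varepsilon\Big). \tag{16}$$

The constant here does not depend on $k$. Multiplying (3) by $g_j$ and integrating by parts, we find

$$\int_0^1 g_j\,\mu_0x\,ds=B^+\!\int_0^1\big[g_j(A+B\mu)x+\dot g_jx+g_jd\big]ds .$$

Replacing $x$ by $y$ changes either side by at most $C\varepsilon$. Replacing $\mu_0$ by $\mu_0(jT)$ costs at most $C\nu\rho_j$. For $|t-jT|\le2nT$ we conclude that

$$|Y_j-\mu_0(t)X_j|\le C\,\frac{\varepsilon+\nu\rho_j}{a_j}+C\nu T\,|X_j| .$$

Fix $\gamma>0$ so small that all matrices whose columns are within $\gamma$ of $p_0,\dots,p_{n-1}$ have uniformly bounded inverses. Call a cycle *good* if $|X_j-p_j|\le\gamma$ in each of its windows. Put

$$\Delta=\sup_j\frac{\varepsilon+\nu\rho_j}{a_j}+\nu T .$$

If $\Delta$ is small, the reset (13) at the end of a good cycle is accepted, and

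$$|\tilde\mu|\le C\Delta\quad\text{until the end of the next cycle.} \tag{17}$$

Write $\eta=\Phi(\varepsilon,\nu)$. By (15) and (17), it suffices to construct a probing motion for which every cycle is good and

$$\Delta+\limsup\frac{|u_r|}\rho+\frac\varepsilon\sigma\le C\eta. \tag{18}$$

In each construction, the constants describing the motion are fixed first, then $\theta$, then $k$, and finally $\varepsilon_0$. If $\rho_j/a_j\le C$ throughout a cycle, then (16) makes that cycle good once $\theta$ and $\varepsilon_0$ are small.

*Case (a).* Since the eigenvalues are simple, there is a vector $p_0$ for which $p_i=A^ip_0$, $0\le i<n$, is a basis. Scale it so that $|e^{At}p_0|\le\frac12$ for all $t$. Take

$$r=e^{At}p_0,\quad u_r=0,\quad T=3,\quad a_j=1,\quad F_j=A^{j\bmod n}e^{-AjT}.$$

Then $\sigma\ge c$, every cycle is good, and (18) holds.

*Cases (c) and (d).* In both cases $\eta=\varepsilon^{\ell/(2\ell-1)}+\nu^{\ell/(\ell+1)}$. Take $T=\eta^{-1/\ell}$, which is large. Choose a row $\psi$ with $\psi N^{\ell-1}\ne0$, and a basis lying in the affine hyperplane $\psi N^{\ell-1}p=1$.

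Apply Lemma 1 with $\zeta_j=(-1)^{j(\ell-1)}p_j$, and call the resulting motion $(\bar r,\bar u)$. Clearly $|\bar r|\le CT^{\ell-1}$. For $|t-jT|\le T/3$ we have $\bar u=0$ and $|\psi N^{\ell-1}e^{-St}\bar r|=1$, so $|\bar r|\ge c$.

On the middle third of $[jT,(j+1)T]$, the two free motions being joined satisfy

$$\psi e^{-St}r_i(t)=(-1)^{j(\ell-1)}\frac{|t-iT|^{\ell-1}}{(\ell-1)!}+O(T^{\ell-2}),\qquad i=j,\ j+1 .$$

The two leading terms have the same sign, so they cannot cancel in a convex combination. Lemma 1 therefore gives $|\bar r|\ge cT^{\ell-1}$ and $|\bar u|\le C/T$ there. Hence $|\bar u|\le CT^{-\ell}|\bar r|$ at all times.

Put $a=c_0T^{1-\ell}$, with $c_0$ a small constant, and take

$$(r,u_r)=a(\bar r,\bar u),\qquad a_j=a,\qquad F_j=(-1)^{j(\ell-1)}e^{-SjT}.$$

Then (11) holds with $\sigma=ca$. Also $\rho_j\le Ca$, so every cycle is good. The left side of (18) is at most

$$C\big(\varepsilon T^{\ell-1}+\nu T+T^{-\ell}\big). \tag{19}$$

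Since $\varepsilon\le\eta^{2-1/\ell}$ and $\nu\le\eta^{1+1/\ell}$, this is at most $C\eta$.

*Case (b).* Let $\Pi\in\mathbb R[A]$ be the spectral projection belonging to a simple eigenvalue and its conjugate. Its rank $n_0$ is $1$ or $2$. Choose $p_0\ne0$ in its range with $|e^{At}p_0|\le\frac14$ for all $t$, and put $p_1=Ap_0$ if $n_0=2$. Complete the basis with vectors from $\ker\Pi$.

For a small constant $b_*$, set

$$T=\eta/\nu,\qquad b=\min\{b_*,\eta^2/\nu\}.$$

Let $b_j=b_*$ in the first cycle and $b_j=b$ afterwards. Since $\nu\le\eta^{3/2}$, we have $T\ge\eta^{-1/2}$, and $b\ge\eta^{1/2}$ for small $\eta$. Define

$$(\zeta_j,\ a_j,\ F_j)=\begin{cases}\big(0,\ 1,\ A^{j\bmod n}e^{-AjT}\big)&\text{if }(j\bmod n)<n_0,\\[2pt] \big(b_jp_j,\ b_j,\ (I-\Pi)e^{-AjT}\big)&\text{otherwise.}\end{cases}$$

Let $(\bar r,\bar u)$ be the motion given by Lemma 1, and take $r=e^{At}p_0+\bar r$ and $u_r=\bar u$. We have $|\bar r|\le Cb_*$ and $|\bar u|\le C/T$. For small $b_*$, (11) therefore holds with $\sigma=c$.

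At late times $|u_r|\le Cb/T$, so the left side of (18) is at most

$$C\Big(\frac{\varepsilon+\nu}b+\nu T+\frac bT\Big). \tag{20}$$

Here $\nu T=\eta$ and $b/T\le\eta$. Since $\varepsilon\nu\le\eta^3$ and $\nu^2\le\eta^3$, we also have

$$\frac{\varepsilon+\nu}{b}\le\frac{\varepsilon+\nu}{b_*}+\frac{\varepsilon\nu+\nu^2}{\eta^2}\le C\eta .$$

This proves (18).

It remains to show that every cycle is good. The first one is, because there $\rho_j/a_j\le1/b_*$. Suppose that some cycle is good. The windows of the next cycle begin at least $T-1$ time units after its end. By (14) and (17), in these windows

$$|e|\le C\big(\exp(-c(T-1))+\eta\big)\le C\eta .$$

Now (16) gives $|X_j-p_j|\le C\eta/b\le C\eta^{1/2}\le\gamma$. The next cycle is thus good, and induction completes the proof. $\square$

### Discussion of Theorem 3

1. The three terms of (19) display the trade-off. Probing with period of order $T$ costs a mistuning $T^{-\ell}$. Disturbances are amplified by $T^{\ell-1}$, and the estimate goes stale by $\nu T$. In case (d) the measurements are taken as the state passes close to the origin. There the drift of the well-excited parameters cannot mask the others.

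2. In case (b) the simple mode acts as a pump. It keeps a large amplitude and drives the other modes at the smaller amplitude $b$. Couplings of size $\eta$ can then turn these modes at the rate $\eta/b$ instead of $\eta$. The functions $g_j$ filter out the pump. Case (c) has no simple mode to play this role.

3. The proof applies to every initial state with $V(0)\le\lambda_{\min}(P)\theta^2$. In case (a), with $\varepsilon=\nu=0$, the estimate is exact after one cycle and $\mu$ converges to $\mu_0$ exponentially.

4. The law is finite-dimensional, but it uses a clock, the whole state, and the model $(A,B)$. We have not treated nonlinear terms, stable modes, or families in which only some entries of $\mu$ are unknown. It is also open whether laws as simple as those of [1] can attain the exponents of Theorem 1.

## A Joining free motions

The following lemma is a quantitative form of the familiar patching of trajectories of a controllable system [15]. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.

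**Lemma 1.** *Let $(A,B)$ be as in Theorem 1, let $T\ge3$, and let $\zeta_0,\zeta_1,\ldots\in\mathbb R^n$. Put*

$$r_j(t)=e^{St}e^{N(t-jT)}\zeta_j,\qquad Z_j=|\zeta_j|+|\zeta_{j+1}| .$$

*There is a smooth solution of $\dot{\bar r}=A\bar r+B\bar u$ on $[0,\infty)$ such that $\bar r=r_j$ and $\bar u=0$ for $|t-jT|\le T/3$. On $[jT,(j+1)T]$, with $\chi=\chi_0(t/T-j)$, it satisfies*

$$|\bar r-(1-\chi)r_j-\chi r_{j+1}|\le CZ_jT^{\ell-2},\qquad|\bar u|\le CZ_j/T .$$

*Proof.* Let $q(s)=\sum q_is^i$ be the minimal polynomial of $A$, of degree $n'$. Let $\ell_\lambda\le\ell$ be the multiplicity of its root $\lambda$. The matrix

$$G(s)=q(s)(sI-A)^{-1}B=\sum_{i<n'}G_is^i$$

is polynomial. With $D=d/dt$, every smooth $\mathbb R^m$-valued function $w$ gives a solution $\bar r=G(D)w$, $\bar u=q(D)w$.

We have $G_{n'-1}=B$ and $G_{i-1}=AG_i+q_iB$. By controllability, the columns of the $G_i$ span $\mathbb R^n$. We can therefore choose the first $n'$ initial values of a solution $w_j$ of $q(D)w_j=0$ at time $jT$, of size at most $C|\zeta_j|$, so that $G(D)w_j=r_j$. Then

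$$w_j(t)=\sum_\lambda e^{\lambda(t-jT)}\pi_{j\lambda}(t-jT),$$

where $\pi_{j\lambda}$ is a polynomial of degree less than $\ell_\lambda$ with coefficients at most $C|\zeta_j|$.

On $[jT,(j+1)T]$ take $w=(1-\chi)w_j+\chi w_{j+1}$. These pieces join smoothly, and they give the required free motions on the outer thirds. We can write $w=\sum_\lambda e^{\lambda t}f_\lambda(t)$, where each derivative that we use satisfies $|f_\lambda^{(i)}|\le CZ_jT^{\ell_\lambda-1-i}$.

Now $q(D)w=\sum_\lambda e^{\lambda t}q(D+\lambda)f_\lambda$, and $q(s+\lambda)$ is divisible by $s^{\ell_\lambda}$. This gives the bound on $\bar u$.

Finally, every term of $G(D)w-(1-\chi)r_j-\chi r_{j+1}$ contains a derivative of $\chi$, of size at most $C/T$. It is multiplied by $w_{j+1}-w_j$ or one of its derivatives, of size at most $CZ_jT^{\ell-1}$. This gives the bound on $\bar r$. $\square$
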